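# One more beep: a short analysis of the feedback algorithm for maximal independent set selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scott, Jeavons and Xu gave a distributed algorithm for selecting a maximal independent set in which each node halves or doubles its probability of signalling according to what it hears. They proved that it finishes in $O(\log n)$ steps on any network with $n$ nodes, both in expectation and with failure probability any fixed inverse power of $n$. Here we give a proof of this theorem that consists of one injection and one calculation of an expectation. Like Casteigts, Métivier, Robson and Zemmari, we follow a single potential at each node. Ours is linear in the probabilities of the neighbours, which removes the need to identify a worst-case environment or to treat different ranges of those probabilities separately. The proof shows that a node of degree $d$ is still undecided after $t$ steps with probability at most $(1+d/3)(9/10)^t$.

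## 1. INTRODUCTION

A set of nodes in a network is a maximal independent set (MIS) if it contains no two adjacent nodes and every node outside it has a neighbour inside it. Selecting such a set without central control is a basic task in distributed computing. The classical randomised algorithms of Luby [11] and of Alon, Babai and Itai [3] do this in $O(\log n)$ expected steps on a network with $n$ nodes, by exchanging numerical information between neighbours.

Afek *et al.* [2, 1], motivated by the development of the nervous system of the fly, showed that $O(\log^2 n)$ steps suffice even when a node can only "beep" and detect whether some neighbour is beeping. Scott, Jeavons and Xu [12] recovered the $O(\log n)$ bound in this setting by adding local feedback. In their algorithm a node halves its probability of beeping when it hears a beep, and otherwise doubles it, up to a limit of $1/2$.

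The rule is much simpler than its original analysis. The proof in [12] divides the neighbours of a node into light and heavy ones, distinguishes four kinds of time step, and controls their frequencies through six claims, using Markov and Chernoff bounds. The resulting constant is $10^{11}$. The journal version [10] extends the result to other feedback factors. Ghaffari proved that a node of degree $d$ is decided within $O(\log d+\log(1/\epsilon))$ steps with probability at least $1-\epsilon$, first for a related algorithm [8] and then for the beeping algorithm [9]. These proofs also classify nodes by a threshold, and then count two kinds of favourable step.

The simplest earlier proof that we know, and the closest to ours, is due to Casteigts, Métivier, Robson and Zemmari [4, Section 6.2]. They show that $76\log n$ steps suffice with probability $1-o(1/n)$. Their method is to prove, by induction on time, a bound on the survival probability of a node that is proportional to

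$$\max\{5q,1\}^{1/12}\,p^{-1/18},$$

where $p$ is the beeping probability of the node and $q$ is the sum of those of its neighbours. This potential is not linear in $q$, so the effects of different neighbours cannot simply be added. Instead, an auxiliary lemma identifies the worst behaviour of the network outside the neighbourhood, by modifying that behaviour one neighbour at a time. The inductive step is then checked in several ranges of $p$ and $q$.

Potentials that do not increase in expectation have also been used recently to analyse the random greedy MIS algorithm [5] and to repair shattering arguments [6]. A self-stabilising version of the feedback algorithm is studied in [7].

## 2. RESULTS

We give a self-contained proof of the main theorem of [12] (Theorem 2 of that paper), for the same algorithm and for all graphs. We show that, for every $k\ge1$, the algorithm finishes within $10(k+1)\log n$ steps with probability at least $1-n^{-k}$ (see Theorem 1). The bound on the expected time follows at once (see Corollary 3). All our logarithms are to base 2.

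The difficulty in any analysis is that a neighbour which hears nothing can double its probability. We deal with all such neighbours together, by an inequality that has no parameters (see Lemma 2). Suppose that no neighbour of $v$ joins the independent set in some step, and that a neighbour $u$ hears nothing. One more beep, made by $u$, would have made $u$ the *only* neighbour of $v$ to join. This change can therefore be undone uniquely, and so the expected growth around a surviving node is bounded in terms of the probability that the node is removed.

Two ideas here should be credited to [4]: multiplying a function of $p$ by a function of $q$, and offsetting the growth of a neighbour against its chance of removing $v$. Treating probabilities as weights, and the elementary estimate (3) below, come from [12]. Our contribution is Lemma 2, together with a potential linear in $q$ for which the terms for growth and removal cancel. The cancellation replaces the worst-case lemma of [4], and the single line (5) replaces the analysis by ranges.

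The argument does not depend on the factor 2. In Section 4, which is not needed for the main theorem, we show that it also works when the factors vary within a fixed interval $[f_1,f_2]$ with $f_1>1$ and the initial probabilities are bounded away from zero, as in [10] (see Theorem 4).

## 3. UPPER BOUND FOR HALVING AND DOUBLING

Let $G$ be a finite simple graph, and write $\Gamma(v)$ for the set of neighbours of a vertex $v$. We begin by restating the algorithm of [12].

*Definition 1.* Each active vertex $v$ has a positive integer *level* $\ell_t(v)$ at time $t$, that is, after $t$ steps. At time $0$ all vertices are active and have level $1$. In the step from time $t$ to time $t+1$, each active vertex $v$ beeps with probability $2^{-\ell_t(v)}$, independently of the others. An active vertex is *quiet* if none of its neighbours beeps; otherwise it *hears a beep*.

- A quiet vertex that beeps is *selected*. Selected vertices and their neighbours become permanently inactive, and never beep again.
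- A vertex that remains active and hears a beep sets $\ell_{t+1}(v)=\ell_t(v)+1$.
- A vertex that remains active and is quiet sets $\ell_{t+1}(v)=\max\{\ell_t(v)-1,1\}$.

The algorithm terminates when no vertex is active.

Two adjacent vertices can never both be selected, and a vertex becomes inactive only when it or a neighbour is selected. So on termination the selected vertices form an MIS.

THEOREM 1. *Run the algorithm of Definition 1 on any graph with $n$ vertices. For every vertex $v$ and every integer $t\ge0$,*

$$\mathbb P[v\text{ is active at time }t]\le\Big(1+\frac{\deg v}{3}\Big)\Big(\frac9{10}\Big)^t. \tag{1}$$

*Consequently, for every $k\ge1$, the algorithm terminates within $10(k+1)\log n$ steps with probability at least $1-n^{-k}$.*

The *weight* $\mu_t(u)$ of a vertex $u$ is its probability of beeping: it is $2^{-\ell_t(u)}$ if $u$ is active, and $0$ otherwise. The weight of a set is the sum of the weights of its members. We write $\mathbf 1_D$ for the indicator of an event $D$, and $\overline D$ for its complement.

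We need one fact about a single step, taken from an arbitrary state at time $t$.

LEMMA 2. *Let $S$ be a set of vertices. Let $X$ be the total weight, at time $t$, of the vertices of $S$ that are quiet in this step, and let $D$ be the event that some vertex of $S$ is selected in this step. Then*

$$\mathbb E[X\mathbf 1_{\overline D}]\le\mathbb P[D].$$

PROOF. An outcome of the step is the set $B$ of vertices that beep; let $\pi(B)$ be its probability. The left side is the sum of $\mu_t(u)\pi(B)$ over all pairs $(B,u)$ such that, in outcome $B$, no vertex of $S$ is selected and $u\in S$ is quiet.

For such a pair $u\notin B$, since otherwise $u$ would be selected. In the outcome $B'=B\cup\{u\}$ the vertex $u$ is selected. No other vertex of $S$ is selected in $B'$, since it would also have been selected in $B$. Thus $B'$ determines $u$, and $(B,u)\mapsto B'$ is an injection into $D$. Finally, by independence,

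$$\mu_t(u)\pi(B)=(1-\mu_t(u))\pi(B')\le\pi(B').$$

Summing over the pairs gives the result. □

PROOF OF THEOREM 1. Fix $v$, and put $r=9/8$ and $q_t=\mu_t(\Gamma(v))$. Define

$$\Phi_t=\begin{cases}(3+2q_t)\,r^{\ell_t(v)}&\text{if $v$ is active at time $t$,}\\ 0&\text{otherwise.}\end{cases}$$

Informally, the first factor tends to fall when $q_t$ is large, and the second tends to fall when $q_t$ is small. We will show that, conditional on any history up to time $t$,

$$\mathbb E[\Phi_{t+1}]\le\tfrac9{10}\Phi_t. \tag{2}$$

We may assume that $v$ is active at time $t$. Write $q=q_t$ and $\ell=\ell_t(v)$, and take $X$ and $D$ as in Lemma 2, with $S=\Gamma(v)$. The weight of a quiet neighbour at most doubles, and every other neighbour loses at least half its weight. So $q_{t+1}\le 2X+(q-X)/2$, that is,

$$2q_{t+1}\le q+3X. \tag{3}$$

To record the change in the second factor, set $Y=r$ if $v$ hears a beep, $Y=0$ if $v$ is selected, and $Y=r^{\ell_{t+1}(v)-\ell}$ otherwise. In all cases $0\le Y\le r$.

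CLAIM 1. $\;\mathbb E[\Phi_{t+1}]\le r^\ell(3+q)\,\mathbb E[Y]$.

In every outcome,

$$r^{-\ell}\Phi_{t+1}\le(3+q)Y+3r\,(X\mathbf 1_{\overline D}-\mathbf 1_D). \tag{4}$$

Indeed, if $D$ fails, then the left side equals $(3+2q_{t+1})Y$, and (4) follows from (3) and $Y\le r$. If $D$ holds, then the left side is $0$; also $v$ hears a beep, so $Y=r$ and the right side is $qr\ge0$. By Lemma 2 the last term of (4) has expectation at most $0$, which proves the claim.

CLAIM 2. $\;(3+q)\,\mathbb E[Y]\le\frac9{10}(3+2q)$.

Let $h$ be the probability that $v$ hears a beep. Then $h\le1$, and $h\le q$ by the union bound. Given that $v$ is quiet, the mean of $Y$ is at most $8/9$ if $\ell\ge2$. It equals $1/2$ if $\ell=1$, because $v$ is then selected with probability $1/2$. Hence $\mathbb E[Y]\le\frac98h+\frac9{10}(1-h)=\frac9{10}(1+h/4)$. The claim follows, since

$$(3+q)\Big(1+\frac h4\Big)=3+q+\frac{3h+qh}{4}\le3+2q. \tag{5}$$

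The two claims give (2). Removing the conditioning and iterating, we obtain $\mathbb E[\Phi_t]\le(9/10)^t\Phi_0$. Now $\Phi_0=(3+\deg v)r$, while $\Phi_t\ge3r$ whenever $v$ is active. This proves (1).

It remains to sum over the vertices. The last assertion is trivial for $n=1$, so let $n\ge2$, and let $T$ be the number of steps until termination. For every real $s\ge0$,

$$\mathbb P[T>s]\le n\cdot\frac{n+2}3\Big(\frac9{10}\Big)^{\lfloor s\rfloor}\le n^2\Big(\frac9{10}\Big)^{s}\le n^2\,2^{-3s/20}, \tag{6}$$

where we used $(n+2)/3\le 9n/10$ and $(9/10)^{20}<1/8$. For $s=10(k+1)\log n$ the right side is $n^{2-3(k+1)/2}$, which is at most $n^{-k}$ when $k\ge1$. □

COROLLARY 3. *On any graph with $n$ vertices, the algorithm of Definition 1 takes at most $14\log n+10$ steps in expectation.*

PROOF. If $n=1$ then $\mathbb E[T]=2$. Otherwise (6) gives

$$\mathbb E[T]\le\int_0^\infty\min\{1,\,n^2\,2^{-3s/20}\}\,ds=\frac{40}{3}\log n+\frac{20}{3\ln2}\le14\log n+10.\qquad\square$$

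For comparison with the $76\log n$ steps of [4], the bound $n^2(9/10)^s$ in (6) shows that $20\log n$ steps suffice with probability $1-o(1/n)$.

## 4. UPPER BOUND FOR VARYING FEEDBACK FACTORS

We now apply the same argument to a wider class of update rules. The algorithm of [10] is the case $p_{\max}=1$ of the following definition.

*Definition 2.* Fix constants $0<p_0\le p_{\max}\le1$ and $1<f_1\le f_2$. Each vertex starts with a weight in $[p_0,p_{\max}]$. Active vertices beep independently with probabilities equal to their weights, and are selected or become inactive as in Definition 1. A vertex of weight $p$ that remains active takes the new weight $p/f$ if it hears a beep, and $\min\{fp,p_{\max}\}$ if it is quiet. The factor $f\in[f_1,f_2]$ may depend on the vertex and on the history up to and including the current step.

THEOREM 4. *There are constants $b>0$ and $\rho\in(0,1)$, depending only on $f_1$, $f_2$ and $p_{\max}$, such that for any algorithm as in Definition 2, any graph, any vertex $v$ and any integer $t\ge0$,*

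$$\mathbb P[v\text{ is active at time }t]\le p_0^{-b}(1+\deg v)\,\rho^t.$$

PROOF. Put $\eta=(1-1/f_1)/(f_2+1)$. Choose $b>0$ so small that $r=f_2^{\,b}$ is less than $1+\eta$, and let

$$\rho=\max\Big\{\frac r{1+\eta},\ f_1^{-b},\ 1-\frac{p_{\max}}{f_1}\Big\}<1.$$

Let $\Phi_t=(f_2+q_t)\mu_t(v)^{-b}$ while $v$ is active, and $\Phi_t=0$ afterwards. Condition on a history in which $v$ is active at time $t$ with weight $p$, and define $q$, $X$, $D$ and $h$ as before. Set $Y=r$ if $v$ hears a beep, $Y=0$ if $v$ is selected, and $Y=(p/\mu_{t+1}(v))^b\le1$ otherwise.

If $D$ fails then $p^b\Phi_{t+1}\le(f_2+q_{t+1})Y$, and if $D$ holds then $\Phi_{t+1}=0$ and $Y=r$. Since $q_{t+1}\le q/f_1+f_2X$, in both cases

$$p^b\Phi_{t+1}\le(f_2+q/f_1)Y+f_2r\,(X\mathbf 1_{\overline D}-\mathbf 1_D).$$

The proof of Lemma 2 is valid for arbitrary weights in $[0,1]$, so the last term has expectation at most $0$.

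Suppose that $v$ is quiet. If $f_1p\le p_{\max}$ then $Y\le f_1^{-b}$, and otherwise $v$ is selected with probability $p>p_{\max}/f_1$. Either way the conditional mean of $Y$ is at most $\rho$. Hence $\mathbb E[Y]\le rh+\rho(1-h)\le\rho(1+\eta h)$. Using $h\le\min\{1,q\}$, we get

$$p^b\,\mathbb E[\Phi_{t+1}]\le\rho\,(f_2+q/f_1)(1+\eta h)\le\rho\big(f_2+q/f_1+\eta(f_2+1)q\big)=\rho\,(f_2+q).$$

So the expectation of the potential contracts by a factor $\rho$ at each step. The result follows because $\Phi_0\le(f_2+\deg v)p_0^{-b}$, while $\Phi_t\ge f_2>1$ whenever $v$ is active. □

For fixed values of the four constants in Definition 2, summing over the vertices as in (6) gives termination in $O((k+1)\log n)$ steps with probability at least $1-n^{-k}$, and in $O(\log n)$ steps in expectation.

## 5. CONCLUSION

The logarithmic running time of the feedback algorithm follows from a single inequality about one step: at each active node, the quantity $(3+2q)(9/8)^{\ell}$ loses at least a tenth of its value in expectation. The inequality holds in every state of every graph, so there is no need to classify nodes or steps, or to use a concentration bound. Beyond the neighbourhood of the node, the structure of the graph enters only through Lemma 2, which rests on the fact that one more beep cannot cause any other node to be selected.
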